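\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\uwram}{{\sc uw-ram}}
\newcommand{\ram}{{\sc ram}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rt}{\mathrm{root}}

\begin{document}

\title{Lower Bounds for Union-Find and Dynamic Connectivity in the Ultra-Wide Word Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Ultra-Wide Word model lets a processor with $w$-bit words access $w$ arbitrary memory locations in one step. It was conjectured to sidestep classical data structure lower bounds, and it does so for prefix sums and predecessor search. We show that it cannot make connectivity problems run in constant time, whatever its instruction set. For $w=\Theta(\log n)$ and polylogarithmic update time, finding the set that contains an element takes $\Omega(\sqrt{\log n}/\log\log n)$ time, and deciding whether two elements are connected takes $\Omega(\sqrt{\log n}/(\log\log n)^2)$ time. These bounds hold in the worst case for union-find and with amortization for dynamic forests, and they allow randomization and bounded error. They come from a new method for bounding the number of \emph{rounds} of parallel cell probes. For find queries, it shows that $p$ probes per round reduce the Fredman--Saks bound by a factor of at most $O(\sqrt p)$ when $p$ is polylogarithmic. We also prove that without multiplication of wide words, prefix sums of $w$-bit integers need $\Omega(\log\log n)$ query time when $w$ and the update time are polylogarithmic. This is tight, and it separates the restricted and multiplication versions of the model.
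\end{abstract}

\section{Introduction}

Wide registers and parallel memory accesses offer parallelism without concurrency. Farzan, L\'opez-Ortiz, Nicholson, and Salinger~\cite{FLNS} formalized this in the Ultra-Wide word-\ram{} (\uwram), which adds $w^2$-bit registers to the word-\ram{} and can fill one of them from $w$ arbitrary addresses in a single step. They obtained $w$-fold speedups for several algorithms, and conjectured that the model would yield further data structures that evade known lower bounds.

Later work supports the conjecture. Dynamic prefix sums take $O(\log\log n)$ time with the restricted instruction set and constant time with multiplication~\cite{BGSk}. Predecessor queries take constant time in linear space~\cite{BGSt}, and dynamic range minima take $O(\log\log\log n)$ time~\cite{BGPS}. In each case a path in a tree is fetched all at once. This raises the question of whether every basic logarithmic-time data structure collapses in the same way.

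The natural test cases are union-find and dynamic connectivity, where the path to be followed is itself part of the data. Fredman and Saks~\cite{FS} proved that union-find needs $\Omega(\log n/\log\log n)$ worst-case time on a word-\ram{} with logarithmic words, matching Blum's algorithm~\cite{Blum} (see~\cite{ABR} for the full trade-off). P\u{a}tra\c{s}cu and Demaine~\cite{PD} proved an amortized $\Omega(\log n)$ bound for connectivity in dynamic forests. These results say nothing about the \uwram. Nor can any argument that only counts memory accesses: $O(\log n)$ accesses suffice for both problems, and the \uwram{} makes that many in constant time. One has to prove that the accesses must happen \emph{one after another}. We give such a proof.

\subsubsection{Summary of Results}
Write $t_u$ and $t_q$ for the update and query times. All our lower bounds allow randomization, error probability $1/3$, and any amount of memory addressable with $w$ bits.
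\begin{itemize}
\item Suppose that a data structure probes $p$ cells per step and computes for free. For union-find with worst-case time bounds, and for dynamic forests with amortized time bounds, find queries require
\[
t_q=\Omega\left(\frac{\log n}{\sqrt p\,\log(wpt_u)}\right).
\]
Sequential simulation gives this only with $p$ in place of $\sqrt p$. On the \uwram{} with $w=\Theta(\log n)$ and polylogarithmic $t_u$, the bound is $\Omega(\sqrt{\log n}/\log\log n)$.
\item Under the same assumptions on the \uwram, yes/no connectivity queries require $\Omega(\sqrt{\log n}/(\log\log n)^2)$ time.
\item On the restricted \uwram{} with polylogarithmic $w$ and $t_u$, prefix sums of $w$-bit integers require $t_q=\Omega(\log\log n)$, even with amortization. Thus the restricted algorithm of~\cite{BGSk} is optimal, and wide multiplication provably helps.
\end{itemize}
We know of no published superconstant \uwram{} lower bound for these problems. The first two bounds are not known to be tight: with polylogarithmic updates, the best query time remains the sequential $O(\log n/\log\log n)$~\cite{Blum,HK}.

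Section~\ref{sec:model} sets up the model and relates our method to earlier ones. Section~\ref{sec:conn} treats union-find and connectivity, and Section~\ref{sec:sums} treats prefix sums. Section~\ref{sec:concl} lists what remains open.

\section{The Model}\label{sec:model}

We write $[m]=\{0,\ldots,m-1\}$. Logarithms are binary, and $H$ denotes entropy.

\subsection{Ultra-Wide RAM and Rounds of Probes}

Memory consists of $w$-bit cells with $w$-bit addresses, where $w\ge\log n$. The \uwram~\cite{FLNS} has a constant number of ordinary and wide registers. A wide register holds $w$ \emph{blocks} of $w$ bits. One memory instruction reads or writes up to $w$ cells, whose addresses may be given by the blocks of a wide register. The \emph{restricted} model has addition, subtraction, shifts, and Boolean operations on wide words. It also has \emph{compress}, which collects the first bit of every block in one block, and its inverse \emph{spread}. The \emph{multiplication} model can also multiply wide words.

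A data structure of \emph{width} $p$ executes each operation in \emph{rounds}. In a round it names at most $p$ addresses, learns the contents of these cells, and may overwrite them. Its actions depend arbitrarily on the arguments, on a random string shared by all operations, and on the earlier rounds of the same operation. Its time is the number of rounds. Saving and restoring the registers costs $O(1)$ instructions per operation, so every \uwram{} data structure has width $w$, whatever the instruction set. A step of a $p$-processor CRCW PRAM on the same memory is also one round.

Let $t_u,t_q$ be positive integers. Operation sequences are fixed independently of the random string, and each query must be correct with probability at least $2/3$. The times are \emph{worst-case} if they bound the expected time of every single update and query, respectively. They are \emph{amortized} if every sequence of $a$ updates and $b$ queries from the initial state takes expected time at most $at_u+bt_q$. Initialization is free.

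\subsection{Epochs}

We use the chronogram framework of~\cite{FS}. An \emph{experiment} with $L$ levels is a random sequence of operations that ends with a distinguished query. It comes with independent random variables $\omega,X_1,\ldots,X_L,q$. Here $q$ is the argument of the query, $\omega$ includes the random string, and $(\omega,X_1,\ldots,X_L)$ determines everything before the query. It also comes with moments $\tau_L\le\cdots\le\tau_0$, where $\tau_0$ is the start of the query, such that
\begin{equation}\label{eq:past}
\text{the memory $\mu_j$ at moment $\tau_j$ is determined by }\omega,X_{j+1},\ldots,X_L .
\end{equation}
Let $S_j$ be the set of cells written between $\tau_j$ and $\tau_0$, so $S_0=\emptyset$. The cells of \emph{epoch} $j$ are those in $S_j\setminus S_{j-1}$. If we overwrite $\mu_j$ with the final contents of $S_{j-1}$, the result agrees with $\mu_0$ outside epoch $j$.

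A list of $z$ cells with their contents has a prefix-free encoding of $1+(2w+1)z$ bits. The entropy of a random list is therefore at most $1+3w\,\E z$.

The next lemma handles amortization. Suppose that level $j$ consists of $\beta^j$ \emph{items}, where $\beta\ge2$. To \emph{refresh} an item, we draw a new random value for it and perform at most $r$ updates, determined by the values drawn so far. A fixed prologue of at most $2r\beta^L$ updates may precede all refreshes. Query arguments are drawn from a fixed distribution.

\begin{lemma}\label{lem:amort}
For a data structure of width $p$ with amortized times $t_u,t_q$, there is an experiment in which $X_j$ lists the latest values of the items of level $j$, the distinguished query takes expected time at most $3t_q$, and $\E|S_j|\le 12Lrp\,t_ut_q\beta^j$.
\end{lemma}

\begin{proof}
Let $T=\beta^L$ and $g=4Lrt_u$. After the prologue, run $2T$ phases. A phase refreshes one item on each level, in cyclic order within the level, and then asks $g$ independent queries. There are at most $4TLr$ updates, so the expected total time is at most $Tg+2Tgt_q\le3Tgt_q$.

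Distinguish a uniformly random one of the last $Tg$ queries. Its expected time is at most $3t_q$. For $j\ge1$, let $\tau_j$ be the start of the last $\beta^j$ phases, counting the phase of this query. The values $X_1,\ldots,X_j$ are all drawn after $\tau_j$. Put the index of the query, and all random choices other than $X_1,\ldots,X_L,q$, into $\omega$. Then~(\ref{eq:past}) holds. Each phase is among these $\beta^j$ phases with probability at most $\beta^j/T$. Hence $\E|S_j|\le p\cdot3Tgt_q\cdot\beta^j/T$. \qed
\end{proof}

\subsection{Relation to Other Lower Bounds}

Superlogarithmic cell-probe bounds~\cite{Larsen,LWY,Ko} can survive division by $w=\Theta(\log n)$, but they concern problems harder than ours. Brody and Larsen~\cite{BL} proved polynomial bounds for dynamic data structures whose queries have one round. Ko and Weinstein~\cite{KW} treated a limited form of adaptivity for the multiphase problem. Round elimination and pointer jumping are classical subjects in communication complexity~\cite{MNSW,VW}. The difficulty in our setting is that a later update can read the earlier pointers before it decides what to write.

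We borrow several tools. Cell sampling is due to Panigrahy, Talwar, and Wieder~\cite{PTW}, and Larsen~\cite{Larsen} combined it with epochs. Sampling against many disjoint recovery sets is the Katz--Trevisan argument for locally decodable codes~\cite{KT}. Random matchings appear in the hard instance of~\cite{PD}. Larsen, Weinstein, and Yu~\cite{LWY} used low-degree polynomials to cope with sampled cells and one-bit answers.

Our main new ingredient is a measure of progress. We ask how large a dictionary is needed to recognize the answer from the \emph{addresses} that a query has named. We then show that one round can shrink this dictionary only by a bounded factor.

\section{Union-Find and Dynamic Connectivity}\label{sec:conn}

In \emph{union-find}, $n$ elements start as singletons and an update merges two sets. It does not matter below whether the sets are specified by their names or by members. In a \emph{dynamic forest} on $n$ vertices, an update inserts or deletes an edge without creating a cycle, and the sets are the trees.

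The query $\mathit{find}(x)$ returns the name of the set of $x$. Names are distinct words that the data structure may choose and may change at each update. The query $\mathit{connected}(x,y)$ tells whether $x$ and $y$ are in the same set.

\begin{theorem}\label{thm:main}
Consider a data structure of width $p$, either for union-find with worst-case times $t_u,t_q$ or for dynamic forests with amortized times $t_u,t_q$. Let $\lambda=\log n/\log(wpt_u)$.
\begin{enumerate}
\item[(a)] If the query is find, then $t_q=\Omega(\lambda/\sqrt p)$.
\item[(b)] If the query is connected, then
\[
t_q=\Omega\left(\min\left\{\frac{\lambda}{\sqrt p},\ \frac{\lambda^{3/2}}{p\sqrt{\log(2+\lambda)}}\right\}\right).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
In both settings of Theorem~\ref{thm:main}, on a \uwram{} with any instruction set, $w=\Theta(\log n)$, and $t_u=\log^{O(1)}n$, find takes $\Omega(\sqrt{\log n}/\log\log n)$ time and connected takes $\Omega(\sqrt{\log n}/(\log\log n)^2)$ time. For the same word size, constant-time find requires $t_u=2^{\Omega(\sqrt{\log n})}$.
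\end{corollary}

\subsection{The Hard Instance}

Let $U=32w^2pt_u$ and $\beta=2^{18}w^4U$. Let $L$ be the largest multiple of 4 with $\beta^{3L+4}\le n$. We may assume that $L$ exceeds any fixed constant, since otherwise the theorem follows from $t_q\ge1$. Thus $L=\Theta(\lambda)$ and $L\le w$. Set
\[
R=\beta^{2L+3},\qquad N_j=R\beta^j,\qquad t=200t_q,\qquad P=pt+1 .
\]
Both parts of the theorem hold if $t>L/(64\sqrt p)$, so we assume
\begin{equation}\label{eq:small}
t\le \frac{L}{64\sqrt p}.
\end{equation}
In particular $t+1\le L$ and $P\le wU\le\beta/2$.

The vertices of level $j$, for $0\le j\le L$, are the $N_j$ pairs $(a,x)\in[\beta^j]\times[R]$. For $j\ge1$, the variable $X_j$ consists of independent uniform permutations $\pi_{j,a}$ of $[R]$, one for each $a\in[\beta^j]$. The parent of the level-$j$ vertex $(a,x)$ is the level-$(j-1)$ vertex $(\lfloor a/\beta\rfloor,\pi_{j,a}(x))$. This gives $R$ complete $\beta$-ary trees of height $L$. We identify their roots with $[R]$.

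The argument $q$ is a uniformly random leaf. For part~(a), the query is $\mathit{find}(q)$. For part~(b), give the tree with root $x$ the \emph{color} $(-1)^x$. Before all other updates, join each root to one of two extra vertices $z_{+1},z_{-1}$ according to its color. The query $\mathit{connected}(q,z_{+1})$ then asks for the color of $q$. In all, at most $2N_L\le n$ vertices are used.

For union-find, merge every vertex with its parent, level by level in the order $L,L-1,\ldots,1$. Let $\tau_j$ be the start of level $j$. At most $2N_j$ updates follow $\tau_j$.

For dynamic forests, apply Lemma~\ref{lem:amort} with the permutations as items. The prologue builds the forest with identity permutations. A refresh deletes $R$ edges and inserts $R$ edges, so $r=2R$.

In both cases we have an experiment with
\begin{equation}\label{eq:writes}
\E|S_j|\le UN_j\qquad(0\le j\le L).
\end{equation}
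Stop the distinguished query after $t$ rounds, with an arbitrary answer if it has not finished. By Markov's inequality it is still correct with probability at least $2/3-3/200>0.65$. A query can remember what it has read and written. We may therefore assume that, on any memory, it runs for exactly $t$ possibly empty rounds, writes nothing, and reads no cell twice.

\subsection{Exposed Leaves}

Fix $\omega$ and $X=(X_1,\ldots,X_L)$, and consider the query for every leaf on the memory $\mu_0$. A leaf \emph{names} the addresses that its query reads. In part~(a), it also names its output, in an extra round $t+1$. So a leaf names at most $P$ words. Let $V_s(q)$ be the set of words named by $q$ in rounds $1,\ldots,s$. For $s\le t$, the contents of the cells in $V_s(q)$ determine the words named in round $s+1$.

Call a word \emph{popular} if more than $\ell=P\beta^L$ leaves name it. There are at most $N_LP/\ell=R$ popular words.

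\begin{definition}
For $0\le i\le L$, the \emph{dictionary} $D_i$ consists of the pairs $(c,\rho)$ such that the word $c$ is not popular and at least $\beta^{L-i}$ leaves of the tree with root $\rho$ name $c$. In part~(a), it also contains the pair $(\text{name of the tree of }\rho,\ \rho)$ for each root $\rho$. A leaf $q$ is \emph{$(s,i)$-exposed} if $(c,\rt(q))\in D_i$ for some $c\in V_s(q)$.
\end{definition}

We have $D_0\subseteq\cdots\subseteq D_L$. Each word is paired with at most $\ell+1$ roots, and
\begin{equation}\label{eq:dict}
|D_i|\le R+N_LP/\beta^{L-i}\le(P+1)N_i .
\end{equation}
No leaf is $(0,i)$-exposed. As an example, a query that follows parent pointers from its leaf is $(s,L+1-s)$-exposed, so it gains one level per round. We will show that no query gains many more.

First we record that few words of advice cannot predict many roots. A \emph{level-$j$ certificate} of size $m\ge R$ consists of:
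\begin{itemize}
\item a \emph{patch}, which is a set of at most $m/w$ addresses with contents;
\item a set $D$ of at most $m/w$ word--root pairs;
\item a set of $m$ leaves with distinct ancestors on level $j$, and for each of these leaves two positive integers $a\le P$ and $b\le\ell+1$.
\end{itemize}
The certificate predicts a root for each of its leaves as follows. Run the query on $\mu_j$ overwritten with the patch, take the $a$-th word named, and take the $b$-th smallest root paired with that word in $D$. The certificate is \emph{valid} if all $m$ predictions are defined and correct.

\begin{lemma}\label{lem:cert}
With probability at least $1-1/200$, there is no valid certificate for any level $j\in\{1,\ldots,L\}$.
\end{lemma}

\begin{proof}
Fix $j$, $\omega$, and all $X_i$ with $i\ne j$. This fixes the level-$j$ ancestor of every leaf. By~(\ref{eq:past}), it also fixes the predictions of every certificate.

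Prescribing the root of a level-$j$ vertex prescribes one value of one permutation in $X_j$. A uniform permutation of $[R]$ takes prescribed values at $m'$ distinct points with probability at most $(R-m')!/R!\le(e/R)^{m'}$. So a given certificate of size $m$ is valid with probability at most $(e/R)^m$.

There are at most $(4^w+1)^{m/w}\le5^m$ patches, and at most as many sets $D$. Since $m\ge R$, there are at most $(eN_L/m)^m\le(e\beta^L)^m$ sets of leaves. The integers can be chosen in at most $(2\beta^{L+2})^m$ ways. Hence a valid certificate of size $m$ exists with probability at most
\[
(50e^2\beta^{2L+2}/R)^m=(50e^2/\beta)^m\le4^{-m}.
\]
The sum over $j$ and $m\ge R$ is at most $2L\cdot4^{-R}<1/200$. \qed
\end{proof}

Call $(\omega,X)$ \emph{typical} if there is no valid certificate and $|S_j|\le200wUN_j$ for all $j$. By Lemma~\ref{lem:cert}, (\ref{eq:writes}), and Markov's inequality, this has probability at least $0.99$.

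Let $k=\lfloor100P/L\rfloor$. Level $j$ is \emph{light} for $q$ if the query for $q$ reads at most $k$ cells of epoch $j$. Epochs are disjoint, so fewer than $L/100$ levels are not light for $q$. For $0\le s\le t$ and $1\le j\le L-k-1$, say that $q$ \emph{jumps at $(s,j)$} if
\[
j\text{ is light for }q,\qquad q\text{ is $(s+1,j-1)$-exposed},\qquad q\text{ is not $(s,j+k+1)$-exposed}.
\]

\begin{lemma}\label{lem:jump}
If $(\omega,X)$ is typical, then for each $(s,j)$ less than a fraction $\varepsilon=1/(100L^2)$ of the leaves jump at $(s,j)$.
\end{lemma}

\begin{proof}
Suppose that at least this fraction jump. Call a level-$j$ vertex \emph{rich} if at least $(\varepsilon/2)\beta^{L-j}$ of its $\beta^{L-j}$ leaves jump. At least $\varepsilon N_j/2$ vertices are rich.

For a jumping leaf $q$, let $A(q)$ be the set of cells in $V_s(q)$ that belong to epoch $j$ and are not popular. Then $|A(q)|\le k$. Since $q$ is not $(s,j+k+1)$-exposed, each cell of $A(q)$ is named by fewer than $\beta^{L-j-k-1}$ leaves of the tree of $q$.

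Below a rich vertex, repeatedly select a jumping leaf $q$, and discard it together with every $q'$ such that $A(q')\cap A(q)\ne\emptyset$. Each selection discards at most $1+k\beta^{L-j-k-1}\le L\beta^{L-j-k-1}$ leaves. We thus select at least $\varepsilon\beta^{k+1}/(2L)\ge\beta^k$ leaves, and their sets $A(q)$ are pairwise disjoint.

Let $C$ contain each cell of epoch $j$ independently with probability $1/\beta$. Call a rich vertex \emph{resolved} if $A(q)\subseteq C$ for some jumping leaf $q$ below it. By disjointness, this has probability at least $1-(1-\beta^{-k})^{\beta^k}>1/2$. The number $m$ of resolved vertices therefore satisfies
\[
\E m\ \ge\ \frac{\varepsilon N_j}{4}=\frac{\beta N_{j-1}}{400L^2}\ \ge\ 655\,w^2UN_{j-1}.
\]
Form a patch from $C$, $S_{j-1}$, and the popular cells, with their contents in $\mu_0$. Let $Z$ be its size plus $|D_{j-1}|$. By typicality and~(\ref{eq:dict}),
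\[
\E Z\le(400wU+P+2)N_{j-1}\le403\,wUN_{j-1}.
\]
So $\E[m-wZ]\ge R$, and we can fix $C$ such that $m\ge R$ and $Z\le m/w$.

Take a jumping leaf $q$ with $A(q)\subseteq C$ below each resolved vertex. Every cell of $V_s(q)$ is either in the patch or outside $S_j$. It therefore has the same contents in the patched $\mu_j$ as in $\mu_0$. Hence the query names the same words in rounds $1,\ldots,s+1$ on both memories. Since $q$ is $(s+1,j-1)$-exposed, one of these words is paired with $\rt(q)$ in $D_{j-1}$. With $D=D_{j-1}$ and suitable integers $a,b$ for each leaf, we obtain a valid certificate. This contradicts typicality. \qed
\end{proof}

\begin{lemma}\label{lem:exposed}
Under assumption~(\ref{eq:small}), the random leaf $q$ is $(t+1,L/2)$-exposed with probability at most $1/50$.
\end{lemma}

\begin{proof}
There are at most $L^2$ pairs $(s,j)$. By Lemma~\ref{lem:jump}, with probability at least $0.98$ the leaf $q$ jumps at none of them. Suppose that such a leaf is $(t+1,L/2)$-exposed.

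More than $L/4$ of the levels in $(L/2,L]$ are light for $q$. By~(\ref{eq:small}),
\[
(t+1)(k+2)\le 2t\left(\frac{200pt}{L}+2\right)\le\frac{400L}{4096}+\frac{L}{16}<\frac L4 .
\]
Taking every $(k+2)$-th light level gives light levels
\[
L/2<j_t<j_{t-1}<\cdots<j_0<j_{-1}\le L\qquad\text{with}\quad j_{s-1}\ge j_s+k+2 .
\]
The leaf is $(t+1,j_t-1)$-exposed. If it is $(s+1,j_s-1)$-exposed for some $s\ge0$, then it is $(s,j_s+k+1)$-exposed, because it does not jump at $(s,j_s)$. It is then also $(s,j_{s-1}-1)$-exposed. By downward induction it is $(0,j_{-1}-1)$-exposed, which is impossible. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
A correct find query names the name of its tree in round $t+1$, so its leaf is $(t+1,0)$-exposed. This happens with probability more than $0.65$, contradicting Lemma~\ref{lem:exposed}. Hence~(\ref{eq:small}) is false. \qed
\end{proof}

\subsection{Connectivity Queries}

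A one-bit answer does not identify a root. We show that a query must nevertheless expose its leaf with constant probability in order to compute that bit.

We use a consequence of the small-error search bound of Buhrman, Cleve, de Wolf, and Zalka~\cite{BCWZ}. For every integer $P\ge1$ and every $0<\eta\le1/3$, there is a real polynomial $Q$ of degree $d=O(\sqrt{P\log(1/\eta)})$ with
\[
Q(0)=1,\qquad |Q(x)|\le\eta\quad(x=1,\ldots,P).
\]
We may take $d\le P$. Write $Q(x)=\sum_{i=0}^d\alpha_i\binom xi$. The coefficient $\alpha_i$ is the $i$-th finite difference of $Q$ at 0, so $|\alpha_i|\le2^i$. We choose $\eta=1/(100(P+1)^k)$.

\begin{lemma}\label{lem:bool}
In part~(b), if $k+d+1\le L/24$, then $q$ is $(t,L/2)$-exposed with probability at least $0.09$.
\end{lemma}

\begin{proof}
By averaging, there is a level $j\le L/4$ that is light for $q$ with probability at least $0.96$. Call a leaf \emph{good} if its query is correct, $j$ is light for it, and it is not $(t,L/2)$-exposed. Let $\gamma$ be the probability that $q$ is good. It suffices to prove $\gamma\le0.52$, since $0.65-0.04-0.52=0.09$.

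\paragraph{A short message.}
Let $C$ contain each non-popular cell of epoch $j$ independently with probability $1/\beta$. A \emph{predictor} knows $\omega$ and all $X_i$ with $i\ne j$. It receives two lists of cells with their contents in $\mu_0$. The first consists of $S_{j-1}$ and the popular cells, and the second is $C$. Overwriting $\mu_j$ with the first list gives it a memory $\nu$. This memory differs from $\mu_0$ only in non-popular cells of epoch $j$.

By~(\ref{eq:writes}), the lists have entropy at most $2+3w(2U+1)N_{j-1}\le11wUN_j/\beta$. Let $\chi(v)$ be the color of a level-$j$ vertex $v$. Given $\omega$ and the $X_i$ with $i\neq j$, these colors form $\beta^j$ independent, uniformly random balanced strings of length $R$. Their entropy is at least $N_j(1-\log(R+1)/R)$.

By subadditivity, the entropy of $\chi(v)$ given everything the predictor knows is, on average over $v$, at least $1-12wU/\beta\ge1-10^{-6}$. Pinsker's inequality and concavity then show that any guesses $G_v\in[-1,1]$ made by the predictor satisfy
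\begin{equation}\label{eq:corr}
\E[\chi(v)G_v]\le0.01\qquad\text{for uniformly random $v$.}
\end{equation}

\paragraph{The guess.}
Let $\kappa=2k+2d+1$ and $h=\beta^{2\kappa+1}$. To guess $\chi(v)$, the predictor processes $h$ independent uniform leaves below $v$ in turn. While it processes one leaf, a cell is \emph{seen} if it was requested in a simulation for an earlier one of these leaves. A cell is \emph{available} if it is in $C$ and is not seen.

For $\sigma\subseteq\{1,\ldots,P\}$, the \emph{$\sigma$-run} of the current leaf executes its query, answering the $a$-th read from $\mu_0$ if $a\in\sigma$ and from $\nu$ otherwise. Let $o_\sigma\in\{-1,1\}$ be the color it outputs. The predictor attempts all $\sigma$-runs with $|\sigma|\le k$, of which there are at most $(P+1)^k$. It abandons a run if, for some $a\in\sigma$, the $a$-th read does not exist or is not available. For a completed run, let $x'_\sigma$ be the number of available cells read at positions outside $\sigma$. The leaf receives the score
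\[
Y=\sum_{\sigma\ \mathrm{completed}}o_\sigma\,\beta^{|\sigma|}\sum_{i=0}^d\alpha_i\beta^i\binom{x'_\sigma}{i}.
\]
Since $2P\le\beta$, we have $|Y|\le\beta^{2k}\cdot2\beta^{2d}\le\beta^\kappa$. The guess $G_v$ is the average of the $h$ scores, clipped to $[-1,1]$.

\paragraph{The expected score.}
Condition on $\omega$, $X$, the simulations for the earlier leaves, and the current leaf. Let $F$ be the set of non-popular cells of epoch $j$ that are not seen. The earlier simulations tested only seen cells for membership in $C$. So the cells of $F$ are available independently with probability $1/\beta$, and no other cell is available.

Each $\sigma$-run is now fixed, and it reads distinct cells. Let $x_\sigma$ be the number of cells of $F$ that it reads at positions outside $\sigma$. Say that $\sigma$ \emph{fits} if its reads at all positions in $\sigma$ exist and lie in $F$. Only a fitting run can be completed, and it is completed with probability $\beta^{-|\sigma|}$. Given completion, $\binom{x'_\sigma}{i}$ has expectation $\beta^{-i}\binom{x_\sigma}{i}$. The conditional expectation of $Y$ is therefore
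\[
\sum_{\sigma\ \mathrm{fits},\ |\sigma|\le k}o_\sigma Q(x_\sigma).
\]
Exactly one set $\sigma^*$, possibly larger than $k$, fits and has $x_{\sigma^*}=0$. It describes the execution on the memory that equals $\mu_0$ on $F$ and $\nu$ elsewhere. By the choice of $\eta$, the conditional expectation is within $0.01$ of $o_{\sigma^*}$ if $|\sigma^*|\le k$, and within $0.01$ of zero otherwise. In particular it always lies in $[-1.01,1.01]$.

Suppose that the current leaf is good and its true query reads no seen non-popular cell. Then the $\sigma^*$-run is the true execution, so $|\sigma^*|\le k$ and $o_{\sigma^*}=\chi(v)$.

Few good leaves fail this condition. At most $hP(P+1)^k\le\beta^{3\kappa+1}$ cells are seen. A good leaf is not $(t,L/2)$-exposed, so any non-popular cell that it reads is named by fewer than $\beta^{L/2}$ leaves of its tree. The fraction of leaves below $v$ that are good and read a seen non-popular cell is thus at most
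\[
\beta^{3\kappa+1}\beta^{L/2}/\beta^{L-j}\le\beta^{3\kappa+1-L/4}\le1/\beta,
\]
where we used $k+d+1\le L/24$.

\paragraph{The correlation.}
Let $\overline Y$ be the average of the $h$ scores, and let $\widetilde Y$ be the average of their conditional expectations. A uniform leaf below a uniform $v$ is a uniform leaf, so
\[
\E[\chi(v)\widetilde Y]\ge2(\gamma-1/\beta)-1.01 .
\]
The scores minus their conditional expectations form a martingale difference sequence with variances at most $\beta^{2\kappa}$. Hence $\E|\overline Y-\widetilde Y|\le\beta^\kappa/\sqrt h=\beta^{-1/2}$. As $|\widetilde Y|\le1.01$, we also have $|G_v-\widetilde Y|\le|\overline Y-\widetilde Y|+0.01$. It follows that $\E[\chi(v)G_v]\ge2\gamma-1.03$. With~(\ref{eq:corr}), this gives $\gamma\le0.52$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Suppose that~(\ref{eq:small}) holds and that $pt\le cL^{3/2}/\sqrt{\log L}$ for a small constant $c>0$. Then $k=O(\sqrt L)$ and $\log(1/\eta)=O(1+(P/L)\log L)$. Hence
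\[
d=O\big(\sqrt P+P\sqrt{(\log L)/L}\,\big)=O(L^{3/4}+cL).
\]
For small $c$ and large $L$ we get $k+d+1\le L/24$. Lemma~\ref{lem:bool} now contradicts Lemma~\ref{lem:exposed}. So one of the two assumptions fails. \qed
\end{proof}

\subsection{Amortized Union-Find}

Without deletions, the worst-case assumption in Theorem~\ref{thm:main} is necessary. The classical method of relabeling the smaller set~\cite{AHU} sidesteps even the amortized inverse-Ackermann bound of~\cite{FS}.

\begin{proposition}
On the restricted \uwram, union-find can be implemented with constant worst-case time for find and constant amortized time for union, in $O(n\log n+w)$ words.
\end{proposition}

\begin{proof}
Store the name of the set of each element in an array. Store the members of each set contiguously, in a buffer whose capacity is the least sufficient power of two. A union relabels the smaller set and appends it to the larger, moving both to a new buffer if necessary. Parallel memory accesses relabel or copy $w$ elements in constant time, with unused blocks directed to distinct scratch cells. A sequence of $m$ unions involves at most $2m$ elements, and each is moved $O(\log n)$ times. The total time is $O(m+m\log n/w)=O(m)$, and the buffers take $O(n\log n)$ words in total. \qed
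\end{proof}

\section{Dynamic Prefix Sums}\label{sec:sums}

We now maintain an array of $n$ integers modulo $2^\delta$, where $8\le\delta\le w$. An update adds a number to one entry, and a query returns the sum of a prefix. With wide multiplication both take constant time~\cite{BGSk}, so a lower bound has to depend on the instruction set.

Our bound holds for the restricted model even after adding comparisons of wide words, arbitrary operations on ordinary words, and arbitrary blockwise operations on two wide words. The last group includes the componentwise multiplication of~\cite{BGSt}.

\begin{theorem}\label{thm:sums}
In this model, a prefix sums data structure with amortized times $t_u,t_q$ satisfies
\[
2^{O(t_q)}\ \ge\ \frac{\delta\log n}{w\log^3(wt_u)}.
\]
In particular, $t_q=\Omega(\log\log n)$ if $\delta=w$ and $w,t_u=\log^{O(1)}n$.
\end{theorem}

The constant-time structure in~\cite{FLNS} assumes $\delta\lceil\log n\rceil\le w$. The theorem shows that this assumption is necessary up to a factor $O(\log^3w)$.

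The proof uses the fact that a restricted machine fetches $w^2$ bits per step but can combine few of them. The doubling of dependencies in the next lemma is familiar from PRAM lower bounds~\cite{CDR}. A \emph{decision tree} here reads one cell per node from the memory as it was at the start of the query.

\begin{lemma}\label{lem:announce}
Fix a query of at most $t$ instructions, its argument and random string, and a function $f$ from addresses to $[6(tw)^2]$. There is a procedure that announces at most $B=O(tw\log(tw))$ bits in sequence and then computes an output from them. Each bit is the value of a decision tree of depth at most $2^t$, and this tree is determined by the earlier bits. The output equals that of the query whenever $f$ is injective on the addresses that the query accesses.
\end{lemma}

\begin{proof}
We maintain the following invariant after $s$ instructions. The announced bits determine the program counter and the ordinary registers. They also determine a decision tree of depth at most $2^s-1$ for every block of every wide register, and for every value written so far. The invariant holds for $s=0$, because registers are saved in memory between operations.

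After a blockwise operation, a shift, or a spread, each block depends on at most two known blocks, and we compose their trees. For an addition or subtraction, each block announces its outgoing carry for both values of its incoming carry. All carries are then known, and the operation becomes blockwise. For a comparison, each block announces its own outcome. For a compress, we announce the $w$ bits collected. Whenever a value moves into an ordinary register, we announce its $w$ bits.

For a memory instruction, we announce $f(c)$ for each of the at most $w$ addresses $c$. A write is recorded as this hash value together with the tree of the value written. If the hash value of a read matches an earlier write, we use the tree of the latest such write. Otherwise we extend the tree of the address by one read.

Each instruction announces $O(w\log(tw))$ bits and turns depth $D$ into depth at most $2D+1$. If $f$ is injective on the true addresses, induction on $s$ shows that the simulation is exact. \qed
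\end{proof}

\begin{proof}[of Theorem~\ref{thm:sums}]
Let $\beta=64w^4t_u$ and $L=\lfloor\log_\beta n\rfloor\le w$. The claim is trivial if $L=0$ or $t_q>w$, so assume otherwise. Item $v\in[\beta^j]$ of level $j$ is the array position $v\beta^{L-j}$. Refreshing it adds a uniform $\delta$-bit number to that position. Queries end at a uniform position $q\in[\beta^L]$. Apply Lemma~\ref{lem:amort} with $r=1$ and $p=w$, measuring time in instructions.

Stop the distinguished query after $t=36t_q$ instructions. Apply Lemma~\ref{lem:announce} with a uniformly random $f$, which we add to $\omega$. The procedure outputs the true answer $a$ with probability at least $1-\frac13-\frac1{12}-\frac1{12}=\frac12$.

Fix $j\in\{1,\ldots,L\}$. Let $\Delta$ list the cells of $S_{j-1}$ with their contents in $\mu_0$. Then $H(\Delta)\le1+3w\cdot12w^3t_u\beta^{j-1}\le\beta^j$. Let $K$ consist of $\omega$, $q$, $\Delta$, and all $X_i$ with $i\ne j$.

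Up to a summand determined by $K$, the answer is $X_j[0]+\cdots+X_j[v]$, where $v=\lfloor q/\beta^{L-j}\rfloor$ is uniform. These $\beta^j$ prefix sums are independent uniform $\delta$-bit numbers, and $q$ is independent of $(\omega,X,\Delta)$. By subadditivity,
\[
H(a\mid K)\ge\delta-H(\Delta)/\beta^j\ge\delta-1 .
\]

Let $b_j$ be the number of announced bits whose evaluation reads a cell of epoch $j$. Let $M_j$ list the indices and values of these bits, so that $H(M_j)\le1+(\log B+3)\,\E b_j$. From $K$ we can build a memory that agrees with $\mu_0$ outside epoch $j$. From $K$ and $M_j$ we can therefore recover all announced bits in order, evaluating the unlisted ones on this memory.

Fano's inequality gives $H(a\mid K,M_j)\le1+\delta/2$. Thus $H(M_j)\ge\delta/2-2$, and
\[
\E b_j\ge\frac{\delta/2-3}{\log B+3}\ge\frac{\delta}{8(\log B+3)} .
\]
Each announced bit reads at most $2^t$ cells, so $\sum_jb_j\le2^tB$. It follows that $2^tB\log B=\Omega(\delta L)$. Since $B\log B\le2^{O(t)}w\log^2w$ and $L=\Omega(\log n/\log(wt_u))$, the theorem follows. \qed
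\end{proof}

\section{Conclusions}\label{sec:concl}

The \uwram{} separates problems that obey the same classical lower bound. With multiplication, prefix sums take constant time. In contrast, for logarithmic words and polylogarithmic updates, worst-case union-find and amortized connectivity in forests need $(\log n)^{1/2-o(1)}$ query time under every instruction set.

We have not closed the gap between this bound and $O(\log n/\log\log n)$. Theorem~\ref{thm:main} also becomes trivial at width $\log^2n$. Both limits come from Lemma~\ref{lem:jump}, which needs $\beta^k$ disjoint sets when a query reads $k$ cells of an epoch. We conjecture that, with polylogarithmic word size and update time, find requires $\Omega(\log n/\log\log n)$ rounds at every polylogarithmic width.

\end{document}
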